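# The Pareto Frontier of Confidence Horizons and the Inadmissibility of Mixture Tests

Claude

*Autonomous unpublished manuscript*

**Abstract.** Sequential tests of a common level are compared by their power and their expected stopping time. Mathis and Waudby-Smith recently introduced confidence horizons and, on the evidence of simulations, placed them on the Pareto frontier for these criteria. This paper takes up the question: *can a standard anytime-valid test be improved at no cost, against every alternative at once?* For two-sided tests in the Gaussian limit experiment, we determine the frontier on a bounded horizon exactly. A boundary is admissible if and only if it solves one of an explicit family of optimal stopping problems. Any other boundary is beaten by one of the same level with strictly more power and a strictly smaller expected stopping time at every alternative. This applies to every confidence horizon of Mathis and Waudby-Smith on a nondegenerate bounded window, and to every group sequential boundary with three or more looks. On an unbounded horizon, we prove that Robbins's normal mixture test is inadmissible as well. Its boundary can be altered within any prescribed time interval so that the expected stopping time falls at every alternative and the level does not rise. The same holds for a large class of mixtures.

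## 1 Introduction

An analyst who monitors an experiment continuously must choose a boundary. Validity does little to narrow the choice, since almost any shape can be calibrated to level $\alpha$. On an unbounded horizon the usual choice is the mixture boundary of Robbins [22]. On a bounded horizon, Mathis and Waudby-Smith [16] propose *confidence horizons*, which are continuous versions of the boundaries of Pocock [19], O'Brien and Fleming [17], and Wang and Tsiatis [28].

The usual case for these boundaries is that they trade one good for another. Changing the mixing distribution speeds up detection of some effects and slows down others. Adding interim looks shortens the experiment and loses power. On the strength of the second observation, [16] describes confidence horizons as lying on the Pareto frontier of sequential methods. However, a tradeoff within a family does not show that its members are undominated. We show that they are dominated.

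> **Theorem 1.1 (The frontier; *brief & informal*).** Consider two-sided boundaries for testing whether a Wiener process has zero drift.
>
> 1. On a bounded horizon, a boundary is admissible for power and expected stopping time exactly when it is the free boundary of a stopping problem of the form (3) below.
> 2. Each confidence horizon of [16] with $1<\Delta<\infty$ is beaten by a boundary of the same level that has more power and a smaller expected stopping time at every alternative.
> 3. On an unbounded horizon, the normal mixture boundary is beaten by a boundary of no larger level that has a smaller expected stopping time at every alternative.

An admissible test is nearly Bayes, so the work lies in excluding every prior, including improper priors and their limits. Two obstructions do this.

The first is at the end of the experiment. An admissible finite boundary must descend to its final value like $\sqrt{s\log(1/s)}$, where $s$ is the time remaining.

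The second is at a time *before the experiment begins*. If a mixture boundary were Bayes on any time interval, its optimality equation would continue analytically into the past, until the upper and lower boundaries meet. We show that the equation cannot hold near that meeting point.

**Outline.** Section 2 describes the limit experiment and defines admissibility. Section 3 identifies the frontier on a bounded horizon. Section 4 treats confidence sequences and mixture tests, and Section 5 treats group sequential methods. The longer proofs are in Appendix A.

**Notation.** Under $\mathsf P_\theta$ we observe $X_t=\theta t+W_t$, where $W$ is a standard Wiener process. We write $\mathsf P,\mathsf E$ when $\theta=0$, and $\mathsf P_{t,x},\mathsf E_{t,x}$ for the driftless process started from $x$ at time $t$. The $\mathcal N(0,s)$ density is $\phi_s$. We put
$$\ell_\theta(t,x)=\cosh(\theta x)\,e^{-\theta^2t/2},\qquad \mathcal H=\partial_t+\tfrac12\partial_x^2 ,$$
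so that $\mathcal H\ell_\theta=0$. In proofs, $c$ and $K$ are positive constants that may change between lines.

**Brief Literature Review.** Against a single alternative, the sequential probability ratio test is exactly optimal [27]. For mixture tests the known optimality properties are approximate. Pollak [20] shows that they are nearly minimax as $\alpha\to0$. Lerche [14] shows that they are approximately Bayes when the sampling cost is proportional to $\theta^2$. Johari et al. [12] establish first-order efficiency of truncated versions. Lerche [15] shows that an untruncated square-root boundary is exactly Bayes for the different problem of deciding the sign of the drift.

The admissibility of Ramdas et al. [21] and the unimprovability of Howard et al. [10, §3.6] concern improvements that hold on every sample path. Our improved boundaries cross the original ones, so those results do not apply to them. Recent work optimizes betting strategies for a deadline, for a time-dependent reward, or for the expected rejection time [26, 6, 18].

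The closest earlier results are complete class theorems. Brown, Cohen and Strawderman [4] treat sequential tests in discrete time. Jennison and Turnbull [11] treat group sequential tests at finitely many parameter values, building on the Bayes formulation in [7]. The limiting rewards in Definition 2 resemble those found by Brown and Marden [5] for fixed samples. The rate $\sqrt{s\log(1/s)}$ is familiar from the American put near expiry [2]. To our knowledge, the inadmissibility of mixture tests and the exact description of the frontier given here are new.

## 2 Preliminaries

### 2.1 The Limit Experiment

Let $\hat\mu_n$ and $\hat s_n$ be the sample mean and standard deviation. The confidence horizon of [16] with start time $m$, horizon $\Delta$ and exponent $q\in\mathbb R$ is
$$\hat\mu_n\pm \hat s_n\,(m/n)^q\,m^{-1/2}\,\Psi^{-1}(1-\alpha;\Delta,q),\qquad m\le n\le\Delta m, \tag{1}$$
where $\Psi$ is the distribution function of $\sup_{1\le t\le\Delta}|W_t|t^{q-1}$. Suppose the true mean is $\theta/\sqrt m$ standard deviations from the null value. As $m\to\infty$, the associated test becomes the test that rejects when
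$$|X_t|\ge \Psi^{-1}(1-\alpha;\Delta,q)\,t^{1-q}\quad\text{for some }t\in[1,\Delta]. \tag{2}$$
We work in this limit, and return to data in Proposition 3.4.

Fix a monitoring window $[t_0,\Delta]$ with $t_0<\Delta\le\infty$. We take $t_0=1$ when $\Delta<\infty$, and allow any $t_0\ge0$ otherwise. A *test* is a possibly randomized stopping time $\sigma$ with values in $[t_0,\Delta]\cup\{\infty\}$. It rejects at time $\sigma$, and it accepts if $\sigma=\infty$. As in [16], its power and expected stopping time are
$$\beta_\sigma(\theta)=\mathsf P_\theta(\sigma<\infty),\qquad N_\sigma(\theta)=\mathsf E_\theta[\sigma\wedge\Delta].$$
Its *level* is $\beta_\sigma(0)$.

A *boundary* is a lower semicontinuous function $b$ from the window to $[0,\infty]$. It defines the test
$$\tau_b=\inf\{t:|X_t|\ge b(t)\},$$
whose characteristics we write as $\beta_b$ and $N_b$. Infinite values of $b$ are times at which the analyst does not look.

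### 2.2 Admissibility

**Definition 1 (Admissibility).** A test $\sigma$ *dominates* $\tau$ if its level is no larger,
$$\beta_\sigma(\theta)\ge\beta_\tau(\theta)\quad\text{and}\quad N_\sigma(\theta)\le N_\tau(\theta)\qquad\text{for all }\theta\ne0,$$
and at least one of these comparisons is strict. A test that no test dominates is *admissible*.

Competitors must respect the same monitoring window. In particular, they cannot gain by looking before the start time.

## 3 The Frontier on a Bounded Horizon

In this section $1<\Delta<\infty$.

### 3.1 Defining Free Boundaries

Optimizing a weighted sum of the level, powers and expected stopping times is an optimal stopping problem. The following definition describes these problems together with their limits.

**Definition 2 (Costs, Rewards and Free Boundaries).** A *cost* is a function $L=\int\ell_\theta\,\nu(d\theta)$ that is finite for $t>1$, where $\nu$ is a measure on $[0,\infty)$. A *reward* is a function
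$$g(x)=\Big(1-\int\frac{\cosh(\theta x)-1}{\theta^2}\,\rho(d\theta)\Big)\ \text{ for }|x|<a,\qquad g(x)=0\ \text{ for }|x|\ge a,$$
that is positive on $(-a,a)$. Here $a\in(0,\infty]$, $\rho$ is a finite measure on $[0,\infty)$, and the integrand equals $x^2/2$ at $\theta=0$. Either measure may be zero. For $1<t\le\Delta$, put
$$U(t,x)=\sup_{\sigma\ge t}\ \mathsf E_{t,x}\Big[g(X_\Delta)1\{\sigma=\infty\}-\int_t^{\sigma\wedge\Delta}L(s,X_s)\,ds\Big]. \tag{3}$$
A boundary $b$ is *free* if, for some cost and reward,
$$\{x:U(t,x)>0\}=(-b(t),b(t))\qquad\text{for all }t\in(1,\Delta].$$

**Theorem 3.1 (The Pareto Frontier).** *Let $b$ be a boundary on $[1,\Delta]$ of level $\alpha\in(0,1)$.*

1. *If $b$ is free, then $\tau_b$ is admissible.*
2. *If $b$ is not free, there is a free boundary $b'$ of level $\alpha$ such that*
$$\beta_{b'}(\theta)>\beta_b(\theta)\quad\text{and}\quad N_{b'}(\theta)<N_b(\theta)\qquad\text{for every }\theta\ne0. \tag{4}$$

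The proof is in Appendix A.3. Nothing is lost by considering boundaries: every test whose characteristics are even in $\theta$ is matched or beaten by one (Lemma A.4).

### 3.2 Confidence Horizons Are Not on the Frontier

Free boundaries are indexed by two measures, yet their behavior at the horizon is almost completely determined.

**Theorem 3.2 (Shape at the Horizon).** *Let $b$ be a free boundary that is finite at $\Delta$ and at some time in $(1,\Delta)$. Then*
$$1\le\liminf_{s\downarrow0}\frac{b(\Delta-s)-b(\Delta)}{\sqrt{s\log(1/s)}}\le\limsup_{s\downarrow0}\frac{b(\Delta-s)-b(\Delta)}{\sqrt{s\log(1/s)}}\le\sqrt2 .$$
*If the reward is Lipschitz, the limit exists and equals $1$.*

The proof is in Appendix A.4. The reason is that, near the final critical value, waiting out the remaining time $s$ costs order $s$ and improves the decision by order $\sqrt s$.

**Corollary 3.3.** *For every $q\in\mathbb R$, $\Delta\in(1,\infty)$ and $\alpha\in(0,1)$, the boundary in (2) can be improved in the sense of (4). So can every positive, continuous, finite boundary that is Lipschitz near $\Delta$, such as a truncated normal mixture boundary.*

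*Proof.* For these boundaries the ratio in Theorem 3.2 tends to zero, so they are not free. Apply Theorem 3.1. ∎

The improvement carries over to non-Gaussian data with unknown variance.

**Proposition 3.4 (Improved Confidence Horizons).** *Let $b$ be a boundary on $[1,\Delta]$ of level $\alpha$. Put $b_m(n)=\inf\{b(t):|t-n/m|\le1/m\}$ and*
$$\bar C_n=\hat\mu_n\pm\hat s_n\sqrt m\,b_m(n)/n,\qquad m\le n\le\Delta m .$$
*Let the observations be $\mu_0+v(\theta/\sqrt m+\varepsilon_i)$, where $v>0$ and the $\varepsilon_i$ are i.i.d. with mean zero and variance one. Let $n^*$ be the first $n$ with $\mu_0\notin\bar C_n$. As $m\to\infty$, the probability that $n^*<\infty$ tends to $\beta_b(\theta)$, and the mean of $(n^*/m)\wedge\Delta$ tends to $N_b(\theta)$.*

Taking $\theta=0$ shows that $(\bar C_n)$ is a sharp asymptotic confidence horizon. With the boundary supplied by Corollary 3.3, it beats (1) in both criteria at every local alternative.

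## 4 Confidence Sequences and Mixture Tests

Now let $\Delta=\infty$. A boundary with $b(t)=o(t)$ has power one against every alternative, so only expected stopping times remain to be compared. There is no horizon at which to argue, and we use the backward continuation of the boundary instead.

**Condition 1 (Analytic Closing).** The boundary satisfies $b(t)=o(t)$ as $t\to\infty$. For some real $t_*<t_0$, it extends to a positive real-analytic function on $(t_*,\infty)$ with
$$b(t)^2\le(t-t_*)+O\big((t-t_*)^2\big)\qquad\text{as }t\downarrow t_* . \tag{5}$$

The time $t_*$ may be negative.

**Theorem 4.1 (Inadmissibility on an Unbounded Horizon).** *Let $b$ satisfy Condition 1 and have level $\alpha\in(0,1)$. Let $I\subset(t_0,\infty)$ be any compact interval of positive length. Then there is a boundary $b'$, equal to $b$ outside $I$, that has level at most $\alpha$ and satisfies*
$$N_{b'}(\theta)<N_b(\theta)\qquad\text{for every }\theta\ne0 .$$

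The proof is in Appendix A.5.

**Corollary 4.2 (Mixture Tests Are Inadmissible).** *Theorem 4.1 applies to each of the following.*

1. *The mixture test that rejects at the first $t\ge0$ with*
$$\int e^{\theta X_t-\theta^2t/2}\,\pi(d\theta)\ge1/\alpha .$$
*Here $\pi$ is a symmetric probability measure that charges $(0,\varepsilon)$ for every $\varepsilon>0$, and $1/\alpha<\int e^{r\theta^2/2}\,\pi(d\theta)<\infty$ for some $r>0$. The last requirement holds for every $\alpha$ if $\pi$ is normal or compactly supported.*
2. *The Robbins–Siegmund boundary $\sqrt{t(a^2+\log t)}$ on $[1,\infty)$, with $a>0$, which is used for asymptotic confidence sequences [23, 29].*
3. *The boundary in (2) with $\Delta=\infty$ and $0<q<1/2$.*

*Proof.* For the first test, put $h(t,w)=\int\ell_\theta(t,\sqrt w)\,\pi(d\theta)$. This function is analytic in $(t,w)$ for $t>-r$, and $\partial_wh>0$ for $w\ge0$. There is a unique $t_*\in(-r,0)$ with $h(t_*,0)=1/\alpha$.

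By the implicit function theorem, the equation $h(t,b(t)^2)=1/\alpha$ defines $b^2$ analytically on $[t_*,\infty)$. At $w=0$ we have $\partial_th=-\partial_wh$, so $b^2$ has derivative $1$ at $t_*$. This gives (5). For each $\varepsilon>0$ we have $h(t,\varepsilon^2t^2)\to\infty$, so $b(t)=o(t)$. The level is positive, and it is at most $\alpha$ by Ville's inequality.

For the other two boundaries, take $t_*=e^{-a^2}$ and $t_*=0$ respectively. Their levels are below one by the law of the iterated logarithm. ∎

**Remark 4.3 (Mixtures are a borderline case).** The mean exit time from the parabola $|x|<c\sqrt t$, started inside it, is infinite exactly when $c\ge1$ [24]. The heat equation forces the mixture boundaries above to close with $c=1$. Accordingly, the contradiction that proves Theorem 4.1 comes from a divergence that is only logarithmic.

## 5 The Frontier and Group Sequential Methods

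A group sequential boundary is positive and finite at looks $1=t_1<\dots<t_K=\Delta$, and infinite elsewhere. In the simulations of [16], such boundaries have more power than confidence horizons and stop later. That power does not have to be given up in order to stop earlier.

**Corollary 5.1.** *A group sequential boundary with $K=2$ is admissible. One with $K\ge3$ can be improved in the sense of (4).*

*Proof.* When $K=2$, the boundary is free with $L=0$ and $g=1\{|x|<b(\Delta)\}$. When $K\ge3$, it is finite at $\Delta$ and at an interior time, but infinite just before $\Delta$. By Theorem 3.2 it is not free. ∎

## 6 Discussion

On a bounded horizon, the Pareto frontier for two-sided testing consists of the free boundaries of (3). It contains neither the confidence horizons of [16] nor the group sequential designs with three or more looks. Their validity is unaffected. On an unbounded horizon, the standard mixture tests can be accelerated against all alternatives simultaneously.

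The results have three limitations.

- The improvements are obtained by compactness, and we do not bound their size. The approximate optimality results in [14, 20] suggest that the gain over mixture tests is small when $\alpha$ is small.
- Theorem 4.1 concerns continuous observation. It makes no claim about mixture tests monitored at integer times.
- We have not treated one-sided tests or heavy-tailed mixing distributions such as the Cauchy.

## A Proofs of the Main Results

We abbreviate $\int L(s,X_s)\,ds$ to $\int L$. Any cost, evaluated along the driftless process, is a martingale.

Let $\bar\beta_\sigma(\theta)$ and $\bar N_\sigma(\theta)$ be the averages of $\beta_\sigma$ and $N_\sigma$ over $\pm\theta$. For a boundary, averaging changes nothing. By Girsanov's theorem, the averaged probability of $\{\sigma>t\}$ is $\mathsf E[\ell_\theta(t,X_t);\sigma>t]$. Hence
$$\bar N_\sigma(\theta)=t_0+\mathsf E\int_{t_0}^{\sigma\wedge\Delta}\ell_\theta,\qquad 1-\bar\beta_\sigma(\theta)=\mathsf E[\ell_\theta(\Delta,X_\Delta);\sigma=\infty], \tag{6}$$
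the second formula being for finite $\Delta$.

The *ordered coupling* runs two Wiener processes independently until their absolute values meet, and keeps the absolute values equal afterwards.

### A.1 Facts about Tests

We use the compactness theorem of Baxter and Chacon [3]. For a compact interval $I$, the randomized stopping times with values in $I\cup\{\infty\}$ form a compact convex set. The topology makes $\sigma\mapsto\mathsf E[Yf(\sigma)]$ continuous for every integrable $Y$ and every continuous $f$ on $I\cup\{\infty\}$.

The first lemma is a form of Stein's condition [25].

**Lemma A.1.** *Let $(r_i)$ be continuous affine functions on a compact convex set, and fix a point $\tau$ and an index $j$. Suppose that $\tau$ is* unimprovable at $j$*: no $\sigma$ satisfies $r_i(\sigma)\le r_i(\tau)$ for all $i$ with strict inequality at $j$. Then for each $\varepsilon>0$ there are finitely many weights $w_i\ge0$, with $w_j=1$, such that*
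$$\sum_iw_ir_i(\tau)\le\sum_iw_ir_i(\sigma)+\varepsilon\qquad\text{for all }\sigma .$$

*Proof.* The closed sets $\{\sigma:r_i(\sigma)\le r_i(\tau)-\varepsilon1\{i=j\}\}$ have empty intersection, so finitely many of them do. Strictly separate the compact convex set of the corresponding risk vectors from the closed orthant defined by these inequalities. This gives $w\ge0$ with
$$\sum_iw_ir_i(\sigma)>\sum_iw_ir_i(\tau)-w_j\varepsilon\qquad\text{for all }\sigma .$$
Taking $\sigma=\tau$ shows that $w_j>0$. Divide by $w_j$. ∎

**Lemma A.2.** *Let $L_n=\int\ell_\theta\,d\nu_n$ satisfy $\sup_n\int_{T_0}^{T}L_n(t,0)\,dt<\infty$ for some $T>T_0$. Then a subsequence converges locally uniformly on $\{t>T_0\}$ to a function of the form $\int\ell_\theta\,d\nu$.*

*Proof.* Since $L_n(t,0)$ is nonincreasing in $t$, it is bounded in $n$ for each $t>T_0$. Take a vague limit $\nu$ along a subsequence. For $t'>T_0$, the ratio $\ell_\theta(t,x)/\ell_\theta(t',0)$ tends to zero as $\theta\to\infty$, locally uniformly on $\{t>t'\}$. The tails of the integrals are therefore uniformly small. ∎

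We say that boundaries on a compact interval *converge* if their epigraphs converge as closed sets. Equivalently, $\liminf b_k(t_k)\ge b(t)$ whenever $t_k\to t$, and $b_k(t_k)\to b(t)$ for some such sequence. Every sequence of boundaries has a convergent subsequence. This device is due to Anulova [1].

**Lemma A.3.** *Let $b$ be a boundary on $I=[T_0,T]$, where $T_0>0$. Under every $\mathsf P_\theta$ the following hold.*

1. *Almost surely, $\tau_b=\inf\{t\in I:|X_t|>b(t)\}$.*
2. *If $b_k\to b$, then $\tau_{b_k}\to\tau_b$ almost surely in $I\cup\{\infty\}$. This remains true if $\tau_{b_k}$ is evaluated on paths converging uniformly to $X$.*
3. *If $b>0$ and $y<b(t)$, then $\tau_b=\infty$ and $|X_t|>y$ with positive probability.*

*Proof.* The variable $\max_{T_0\le s\le t}(\pm X_s-b(s))$ is $\pm X_{T_0}$ plus an independent term, so it has no atom at zero. Applying this at rational $t$ and at $t=T$ proves the first claim.

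For the second, any finite limit point of $\tau_{b_k}$ is a time at which $|X|\ge b$. Conversely, any time at which $|X|>b$ is approached by crossing times of $b_k$. Now use the first claim.

For the third, lower semicontinuity provides a continuous path that stays strictly inside $b$ and exceeds $y$ at time $t$. A uniform neighborhood of this path has positive probability. ∎

**Lemma A.4 (Boundaries Suffice).** *Let $I=[T_0,T]$ with $T_0>0$. Suppose either that $I$ is the whole window, or that the window is unbounded and $\sigma$ uses a continuous boundary $b$ outside $I$. Then there is a boundary $b'$ with the level of $\sigma$ such that $\beta_{b'}\ge\bar\beta_\sigma$ and $N_{b'}\le\bar N_\sigma$. In the second case $b'=b$ outside $I$.*

*Proof.* Round the rejection times in $I$ up to a finite grid containing the endpoints. This preserves power and adds at most the mesh to the expected stopping time. We replace the decisions at the grid points by thresholds, working backward.

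Suppose that the test uses a boundary after the grid point $s$. For $t\ge s$, let $u_t(x)$ be the null probability of no rejection after $t$, given $|X_t|=x$. By the ordered coupling, $u_t$ is nonincreasing. Let $\gamma$ be the null law of $|X_s|$ on the paths that reach $s$, and let $\varphi(x)$ be the conditional probability of continuing at $s$.

Take the smallest $y$ with $\int_0^yu_s\,d\gamma=\int\varphi u_s\,d\gamma$. Continuing exactly when $|X_s|<y$ then preserves the level. Put
$$\psi=\varphi-1_{[0,y)},\qquad M=\int\psi^+u_s\,d\gamma=\int\psi^-u_s\,d\gamma .$$
If $M=0$, then $\psi^-=0$ almost everywhere, because $u_s>0$ on $[0,y)$. In that case the new test only stops sooner.

If $M>0$, we use the path-switching argument of Karlin and McGregor [13]. Start independent reflected Wiener processes $Y^\pm$ at time $s$ from the measures $\psi^\pm\gamma$, and kill them at the boundary. Let $m_t^\pm$ be their laws at time $t$. Then $Y_s^+\ge Y_s^-$ and $\int u_t\,dm_t^\pm=M$. Consequently $M\int\ell_\theta(t,\cdot)\,d(m_t^+-m_t^-)$ is the integral, over surviving pairs, of
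$$\ell_\theta(t,Y_t^+)\,u_t(Y_t^-)-\ell_\theta(t,Y_t^-)\,u_t(Y_t^+).$$
Pairs that have met contribute zero, as one sees by exchanging them after their first meeting. For the other pairs $Y_t^+>Y_t^-$, and the expression is nonnegative. So the threshold does not increase the averaged probability of $\{\sigma>t\}$, for any $t$ or $\theta$.

The induction ends with a boundary. In the second case we may take it to be at most $b$ at the endpoints of $I$. Let the mesh tend to zero and pass to a convergent subsequence on $I$. Lemma A.3 and Fatou's lemma finish the proof. ∎

### A.2 Facts about the Stopping Problem

Fix a cost $L$ and a reward $g$. Then $0\le U\le1$ and $U(\Delta,\cdot)=g$. By the ordered coupling, $U$ is even and nonincreasing in $|x|$. For $t<t'\le\Delta$,
$$0\le\mathsf E_{t,x}U(t',X_{t'})-U(t,x)\le(t'-t)L(t,x). \tag{7}$$
The first inequality comes from dropping the cost before $t'$, and the second from waiting until $t'$. It follows that $U$ is continuous for $t<\Delta$. It also follows that $\{U(t,\cdot)>0\}=(-b^*(t),b^*(t))$ for a lower semicontinuous function $b^*$ on $(1,\Delta]$ with $b^*(\Delta)=a$.

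The gain process in (3) is right-continuous, has no downward jumps, and is bounded by an integrable variable. The general theory of optimal stopping [8, Ch. 2] therefore gives three facts:

- The process $U(s,X_s)-\int_t^sL$ is a supermartingale.
- It is a martingale up to any optimal stopping time.
- Stopping at the first zero of $U(s,X_s)$ is optimal.

In particular, $\mathcal H(U-tL)=0$ where $U>0$ and $t<\Delta$. So $U$ is real-analytic in $x$ there.

For $1<t<\Delta$, define the regret of a test $\sigma$ after time $t$ by
$$e_t(\sigma)=\mathsf E\Big[U(t,X_t)-g(X_\Delta)1\{\sigma=\infty\}+\int_t^{\sigma\wedge\Delta}L\ ;\ \sigma>t\Big].$$
It is nonnegative and, by the supermartingale property, nonincreasing in $t$.

**Lemma A.5 (Uniqueness).** *Suppose that $\mathsf P(\sigma=\infty)>0$, that $|X_\Delta|<a$ almost surely on $\{\sigma=\infty\}$, and that $e_t(\sigma)=0$ for all $t$. Then almost surely on $\{\sigma>1\}$,*
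$$\sigma=\inf\{s>1:|X_s|\ge b^*(s)\}.$$

*Proof.* Zero regret forces $U(\sigma,X_\sigma)=0$ on $\{1<\sigma\le\Delta\}$, so $\sigma$ does not stop too early. By Lemma A.3, it remains to show that $\sigma$ stops as soon as $|X_s|>b^*(s)$. At $s=\Delta$ this is assumed. By the strong Markov property, it suffices to show that immediate rejection is the only optimal rule from $(s,x)$ when $s<\Delta$ and $x>b^*(s)$.

If $L=0$, there are no such points. If $g$ and $L$ are both constant, then $U(s,x)=(1-L\cdot(\Delta-s))^+$. Zero regret and $\mathsf P(\sigma=\infty)>0$ force $L\cdot(\Delta-1)\le1$, and again there are no such points.

In the remaining cases, suppose that an optimal rule $\sigma'$ from $(s,x)$ continues with positive probability. Start $X'$ from some $x'\in(b^*(s),x)$, under the ordered coupling. Let $\eta$ be the minimum of $\sigma'$, the time $(s+\Delta)/2$, and the time at which $X$ reaches $x/2$. Then
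$$0=\mathsf E\Big[U(\eta,X_\eta)-\int_s^\eta L(r,X_r)\,dr\Big]\le\mathsf E\Big[U(\eta,X'_\eta)-\int_s^\eta L(r,X'_r)\,dr\Big]\le U(s,x')=0 .$$
So the two integrals agree almost surely, and so do the two values of $U$. The first agreement is impossible if $L$ is nonconstant, since $L$ is then strictly increasing in $|x|$.

Hence $L$ is a positive constant and $g$ is nonconstant, which means $a<\infty$. Now $U(\eta,X_\eta)>0$ with positive probability. Given $X$ and $\eta$, the two processes have a positive chance of not meeting by time $\eta$. Thus, for some $r<\Delta$, the function $U(r,\cdot)$ is a positive constant on an interval. By analyticity and continuity it is constant on $\mathbb R$. This contradicts $U(r,y)\le\mathsf E_{r,y}\,g(X_\Delta)\to0$ as $y\to\infty$. ∎

### A.3 Proof of Theorem 3.1

Write $\tau=\tau_b$. Since $\alpha<1$, we have $b>0$. The *risks* of a test $\sigma$ are its level and the quantities $1-\bar\beta_\sigma(\theta)$ and $\bar N_\sigma(\theta)$ for $\theta>0$. They are continuous and affine in $\sigma$, and continuous in $\theta$.

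**Step 1: An unimprovable boundary yields a cost and a reward.** Suppose that $\tau$ is unimprovable at some risk other than the level. By Lemma A.1 and (6), $\tau$ maximizes, to within $1/n$, a functional
$$J_n(\sigma)=\mathsf E\Big[(\lambda_n-f_n(X_\Delta))1\{\sigma=\infty\}-\int_1^{\sigma\wedge\Delta}L_n\Big].$$
Here $\lambda_n\in\mathbb R$, $L_n$ is a cost, and $f_n(x)=\int\theta^{-2}(\cosh(\theta x)-1)\,\rho_n(d\theta)$.

Immediate rejection has $J_n=0$. Therefore
$$\mathsf E[f_n(X_\Delta);\tau=\infty]+\mathsf E\int_1^{\tau\wedge\Delta}L_n\le(1-\alpha)\lambda_n+1/n. \tag{8}$$
One fixed risk has weight one, so the left side is bounded away from zero. We may therefore divide by $\lambda_n$. From now on $\lambda_n=1$, and $\tau$ is optimal to within $o(1)$.

Since $L_n(t,x)\ge L_n(t,0)$, inequality (8) bounds $\int_1^\Delta L_n(t,0)\,dt$. By Lemma A.2, $L_n$ converges to a cost $L$ along a subsequence.

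By Helly's theorem we may also assume that $f_n$ converges pointwise to an even convex function $f$ with values in $[0,\infty]$. By (8) and Fatou's lemma, $f(x_1)<\infty$ for some $x_1>0$. Hence the masses of the $\rho_n$ are bounded, and we may assume that $\rho_n\to\rho$ vaguely. For any such $x_1$ and any $|x|<x_1$,
$$\frac{\cosh(\theta x)-1}{\cosh(\theta x_1)-1}\to0\qquad\text{as }\theta\to\infty .$$
It follows that $f(x)=\int\theta^{-2}(\cosh(\theta x)-1)\,\rho(d\theta)$ on the interior of $\{f<\infty\}$.

Put $a=\sup\{x:f(x)<1\}$. Away from $\pm a$, the function $(1-f)^+$ equals a reward $g$. Moreover $1-f<0$ for $|x|>a$.

**Step 2: An unimprovable boundary is free.** Fix $t\in(1,\Delta)$ and $M<\infty$. Compare $\tau$ with the following test. It agrees with $\tau$ up to time $t$ and then uses the optimal rule for $(g,L)$. In addition, it rejects as soon as $|X_s|\ge M$ for some $s\ge t$, and it rejects at $\Delta$ if $f_n(X_\Delta)\ge1$.

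The costs before $t$ cancel in the comparison of $J_n$. Let $n\to\infty$, using dominated convergence for the competitor and Fatou's lemma for $\tau$. Then let $M\to\infty$. We obtain
$$\mathsf E[U(t,X_t);\tau>t]\le\mathsf E\Big[(1-f(X_\Delta))1\{\tau=\infty\}-\int_t^{\tau\wedge\Delta}L\ ;\ \tau>t\Big].$$
Now $1-f\le g$ almost everywhere, with strict inequality for $|x|>a$. Hence $e_t(\tau)=0$, and $|X_\Delta|<a$ almost surely on $\{\tau=\infty\}$.

By Lemma A.5, on $\{|X_1|<b(1)\}$ the test $\tau$ is the first crossing of $b^*$. The third part of Lemma A.3, applied to $b$, gives $b^*\ge b$. Applied to $b^*$, extended by $b^*(1)=b(1)$, it gives $b\ge b^*$. So $b$ is free.

**Step 3: Proof of the second assertion.** Suppose that $b$ is not free. By Steps 1 and 2, each risk other than the level can be strictly reduced without increasing any risk. By continuity, each such reduction holds on an open set of values of $\theta$. For each of the two criteria, countably many of these sets cover $(0,\infty)$. A countable mixture of the corresponding tests is thus a test $\sigma$ that strictly improves both averaged criteria at every $\theta>0$.

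Let $(\theta_k)$ be dense in $(0,\infty)$. On the compact set of tests whose risks are at most those of $\sigma$, minimize
$$\sum_k2^{-k}\big(1-\bar\beta(\theta_k)+\bar N(\theta_k)\big).$$
By Lemma A.4, some boundary $b'$ attains the minimum. It satisfies (4), and its level is $\alpha$ because power is continuous at zero. It is unimprovable at $\bar N(\theta_1)$, so it is free.

**Step 4: Proof of the first assertion.** Let $b$ be free for $(g,L)$, and let the risks of $\sigma$ be at most those of $\tau$. We show that $\sigma=\tau$ almost surely. Letting $\theta\to0$ shows that the levels agree.

We first let $\theta\to\infty$. By (6), $\mathsf E[\cosh(\theta X_\Delta);\sigma=\infty]\le\cosh(\theta a)$ for all $\theta$. So $|X_\Delta|<a$ almost surely on $\{\sigma=\infty\}$. Similarly,
$$\mathsf E\int_1^{\sigma\wedge\Delta}\ell_\theta\le(\Delta-1)\,\ell_\theta(1,b(1)).$$
Suppose that $\sigma>1$ and $|X_1|>b(1)$ with positive probability. By continuity of paths, the left side would then be at least $c\,\theta^{-2}e^{\theta(b(1)+c)-\theta^2/2}$ for large $\theta$, which is impossible. Hence, almost surely,
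$$\{\sigma>1\}\subseteq\{|X_1|<b(1)\}=\{\tau>1\}. \tag{9}$$

Put $J(\sigma)=\mathsf E\big[g(X_\Delta)1\{\sigma=\infty\}-\int_1^{\sigma\wedge\Delta}L\big]$. Since $e_t(\tau)=0$ for all $t$, we have $\mathsf E\int_1^{\tau\wedge\Delta}L\le1$. Integrate the inequalities between the risks against $\rho$ and $\nu$, using the equality of levels, and using continuity at $\theta=0$. This gives $J(\sigma)\ge J(\tau)$. Therefore
$$e_t(\sigma)\le\mathsf E[U(t,X_t);\sigma>t]-J(\tau)\le\mathsf P(\tau\le t<\sigma)+\mathsf E\int_1^{\tau\wedge t}L .$$
By (9), the right side tends to zero as $t\downarrow1$. Since $e_t(\sigma)$ is nonnegative and nonincreasing, it vanishes identically.

Lemma A.5 now gives $\sigma=\tau$ on $\{\sigma>1\}$. From every point with $|X_1|<b(1)$, the test $\tau$ accepts with positive probability. Equality of levels thus forces $\mathsf P(\sigma=1<\tau)=0$. ∎

### A.4 Proofs of Theorem 3.2 and Proposition 3.4

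*Proof of Theorem 3.2.* The hypotheses give $a=b(\Delta)<\infty$ and $L\ne0$. Put $t=\Delta-s$ and $x=a+k\sqrt{s\log(1/s)}$, where $k>0$.

Concavity gives $g(y)\ge1-|y|/a$. By (7),
$$U(t,x)\ge\frac{\sqrt s}{a}\,\mathsf P_{t,x}\big(a-2\sqrt s\le X_\Delta\le a-\sqrt s\big)-Ks=s^{(1+k^2)/2+o(1)}-Ks .$$
If $k<1$, this is positive for small $s$. That proves the lower bound.

For the upper bound, consider the box $[t,t+s/2]\times[x-\sqrt s,x+\sqrt s]$. On it, (7) gives $U\le s^{k^2/2+o(1)}$. If $g$ is Lipschitz, then $g(y)\le K(a-y)^+$, and the bound improves to $s^{(1+k^2)/2+o(1)}$. So $U=o(s)$ on the box if $k>\sqrt2$, or if $k>1$ and $g$ is Lipschitz.

Suppose that $U(t,x)>0$. Let $\eta$ be the first time that $U$ vanishes or the process exits the box. On exit, $(X_\eta-x)^2+2(\eta-t)\ge s$. By Wald's identity, the probability of exit is at most $3\,\mathsf E_{t,x}[\eta-t]/s$. Since $L\ge c$ on the box,
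$$U(t,x)=\mathsf E_{t,x}\Big[U(\eta,X_\eta)-\int_t^\eta L\Big]\le(o(1)-c)\,\mathsf E_{t,x}[\eta-t].$$
This is a contradiction for small $s$. ∎

*Proof of Proposition 3.4.* By Donsker's theorem and the strong law, the process $n(\hat\mu_n-\mu_0)/(\hat s_n\sqrt m)$, with $n=\lfloor mt\rfloor$, converges weakly to $X$ on $[1,\Delta]$. The boundaries equal to $b_m(n)$ at $n/m$ and infinite elsewhere converge to $b$. Use Skorokhod's representation and Lemma A.3, whose proof applies equally to strict crossings. ∎

### A.5 Proof of Theorem 4.1

Write $\tau=\tau_b$ and $I=[T_0,T_3]$, and fix $T_0<T_1<T_2<T_3$. Let
$$C=\{(t,x):t>t_*,\ |x|<b(t)\}.$$
Under $\mathsf P_{t,x}$, let $\zeta$ be the first time $s\ge t$ with $(s,X_s)\notin C$.

Consider the tests that use $b$ before $T_0$, use an arbitrary randomized rule on $I$, and use $b$ again from $T_3$ on. Since $b(t)=o(t)$, the integral $\int_{T_3}^\infty\ell_\theta(t,b(t))\,dt$ converges locally uniformly in $\theta>0$. Hence $\bar N_\sigma(\theta)$ is finite and continuous in $\theta>0$ for these tests. Both it and the level are continuous affine functions of the rule used on $I$.

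Suppose that, for each $\theta_0>0$, one of these tests strictly reduces $\bar N(\theta_0)$ without increasing the level or any $\bar N(\theta)$. As in Appendix A.3, a countable mixture then reduces every $\bar N(\theta)$, and Lemma A.4 proves the theorem. So we assume that $\tau$ is unimprovable at some $\bar N(\theta_0)$, and derive a contradiction.

**Step 1: Extracting a nonzero prior.** By Lemma A.1, $\tau$ maximizes over these tests, to within $\varepsilon_n\to0$, a functional
$$J_n(\sigma)=\mathsf E[g_n(X_{T_3});\sigma>T_3]-\mathsf E\int_{T_0}^{T_3}L_n(s,X_s)1\{\sigma>s\}\,ds .$$
Here $L_n=\int\ell_\theta\,d\nu_n\ge\ell_{\theta_0}$. The function $g_n$ collects the contributions to the weighted risk from after $T_3$. It is bounded and even, and it vanishes for $|x|\ge b(T_3)$. Since $L_n(T_1,0)$ is bounded away from zero, we may normalize so that $L_n(T_1,0)=1$.

The value of following $b$ from $(t,x)$ is
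$$V_n(t,x)=\mathsf E_{t,x}\Big[g_n(X_{T_3})1\{\zeta>T_3\}-\int_t^{\zeta\wedge T_3}L_n\Big].$$
We compare $\tau$ with two modifications, where $T_0\le t\le t'\le T_3$. The first also rejects at time $t$ wherever $V_n<0$. The second postpones any rejection in $(t,t']$ until $t'$, and then resumes following $b$ if $V_n>0$. These give
$$\mathsf E[V_n^-(t,X_t);\tau>t]\le\varepsilon_n, \tag{10}$$
$$\mathsf E\big[V_n^+(t',X_{t'})-(t'-\tau)L_n(\tau,b(\tau));\ t<\tau\le t'\big]\le\varepsilon_n . \tag{11}$$

For $s\in[T_2,T_3]$ we have $\ell_\theta(s,b(s))\le K\ell_\theta(T_1,0)$ uniformly in $\theta$, so $L_n(s,b(s))\le K$. The law of $X_{T_3}$ on $\{T_2<\tau\le T_3\}$ has a density bounded below on $[-b(T_3),b(T_3)]$. Taking $(t,t')=(T_2,T_3)$ in (11) therefore gives
$$\int g_n^+(x)\,dx\le K. \tag{12}$$
Rejecting at $T_0$ has $J_n=0$, so $J_n(\tau)\ge-\varepsilon_n$. Together with (12), this gives $\int_{T_0}^{T_3}L_n(s,0)\,ds\le K$. By Lemma A.2, along a subsequence
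$$L_n\to L=\int\ell_\theta\,d\nu\quad\text{locally uniformly on }\{t>T_0\},\qquad L(T_1,0)=1 .$$

**Step 2: The optimality equation.** By (12), the functions $x\mapsto\mathsf E_{T_2,x}[g_n^+(X_{T_3});\zeta>T_3]$ are uniformly bounded. Let $G$ be a weak-$*$ limit along a subsequence. For $T_0<t<T_2$, define
$$U(t,x)=\mathsf E_{t,x}[G(X_{T_2});\zeta>T_2]-\mathsf E_{t,x}\int_t^{\zeta\wedge T_3}L .$$

Apply (10) at $T_3$. It shows that the contribution of $g_n^-$ to $V_n(t,\cdot)$ tends to zero in measure, because $X_t$ has a positive density on $(-b(t),b(t))$ on the event $\{\tau>t\}$. Thus $V_n(t,\cdot)\to U(t,\cdot)$ in measure. By Fatou's lemma, (10) gives $U\ge0$, and (11) gives
$$\mathsf E\big[U(t',X_{t'})-(t'-\tau)L(\tau,b(\tau));\ t<\tau\le t'\big]\le0\qquad(T_0<t<t'<T_2). \tag{13}$$

The function $U$ is even and continuous, vanishes off $C$, and solves $\mathcal HU=L$ in $C$. Since $b$ and $L$ are smooth and the boundary values are zero, $U$ is smooth up to the lateral boundary of $C$ [9, Ch. 3].

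Suppose that its inward derivative at some $(t,b(t))$ were positive. For $t'$ close to $t$, the conditional mean of $U(t',X_{t'})$ given $\tau\in(t,t')$ would be at least $c\sqrt{t'-\tau}$. This contradicts (13). So $\partial_xU$ also vanishes on the boundary.

Hence $U$ is continuously differentiable, with locally bounded, piecewise continuous second derivative in $x$. Itô's formula gives, for all $x\in\mathbb R$ and $T_0<t<S\le T_1$,
$$U(t,x)=\int U(S,y)\,\phi_{S-t}(y-x)\,dy-\int_t^S\!\!\int_{-b(s)}^{b(s)}L(s,y)\,\phi_{s-t}(y-x)\,dy\,ds . \tag{14}$$

**Step 3: Continuation into the past.** Use (14) with $S=T_1$ to define $U$ at earlier times $t>t_*$, for as long as $L$ is finite. By the semigroup property, (14) then holds for every intermediate $S$. Equivalently, $U(s,X_s)-\int^sL1_C$ is a martingale.

Let $t_1\ge t_*$ be the smallest time such that, throughout $(t_1,T_1]$, the function $L$ is finite and $U$ vanishes off $C$. We have $t_1\le T_0$. We claim that $t_1=t_*$.

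Suppose that $t_1>t_*$. Take $S$ slightly larger than $t_1$, and set $x=b(t)$ in (14). For $t\in(t_1,S)$ we get
$$\int\kappa_\theta(t)\,\nu(d\theta)=A(t), \tag{15}$$
where
$$\kappa_\theta(t)=\int_t^S\!\!\int_{-b(s)}^{b(s)}\ell_\theta(s,y)\,\phi_{s-t}(y-b(t))\,dy\,ds,\qquad A(t)=\int U(S,y)\,\phi_{S-t}(y-b(t))\,dy .$$
Since $U(S,\cdot)$ has compact support and $b$ is analytic, $A$ is holomorphic near $t_1$.

By Lemmas A.6 and A.7 below, the integral in (15) converges, and (15) holds, on a two-sided neighborhood of $t_1$. By (16), $L$ is finite on that neighborhood. So $U$ is defined there, and (15) says that $U(t,\pm b(t))=0$.

Now start from a point outside $C$ at such a time. The process $U(s,X_s)$ is a bounded martingale until it reaches the boundary of $C$ or time $S$, and it is zero in both cases. Thus $U$ vanishes off $C$ on a neighborhood of $t_1$. This contradicts the choice of $t_1$ and proves the claim.

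**Step 4: Contradiction at the closing point.** Write $w=t-t_*$. By (5), there is $K_0$ with $b(t)^2\le w+K_0w^2$ for small $w$. The polynomial
$$p(t,x)=w-x^2-(2K_0+1)(x^4-6x^2w+3w^2)$$
satisfies $\mathcal Hp=0$. With $\xi=x^2/w$, it equals
$$w\big[1-\xi+(2K_0+1)\,w\,(6\xi-\xi^2-3)\big].$$
Consider separately $\xi\le3/4$ and $3/4\le\xi\le1+K_0w$. On the second range $6\xi-\xi^2-3\ge15/16$. It follows that, for some $S\in(t_*,T_1)$,
$$0<p(t,x)\le2(t-t_*)\qquad\text{whenever }t_*<t\le S\text{ and }|x|\le b(t).$$

Optional stopping now gives $\mathsf P_{s,y}(\zeta>S)\le K(s-t_*)$. By the Markov property, for $t<s<S$,
$$\mathsf P_{t,x}(\zeta>s)\ge\frac{\mathsf P_{t,x}(\zeta>S)}{K(s-t_*)} .$$
We also have $L\ge L(T_1,0)=1$ at these times. Stopping the martingale of Step 3 at $\zeta\wedge S$ gives, for $(t,x)\in C$ with $t<S$,
$$
\begin{aligned}
U(t,x)&=\mathsf E_{t,x}[U(S,X_S);\zeta>S]-\mathsf E_{t,x}\int_t^{\zeta\wedge S}L\\
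&\le\mathsf P_{t,x}(\zeta>S)\Big(\sup_y|U(S,y)|-\frac1K\log\frac{S-t_*}{t-t_*}\Big).
\end{aligned}
$$

So there is a time $S'>t_*$ at which $U(S',\cdot)$ is strictly negative on $(-b(S'),b(S'))$ and zero elsewhere. Apply (14) with $S'$ in place of $S$. It gives $U(t,x)<0$ for all $t\in(t_*,S')$ and all $x\in\mathbb R$. But $U$ vanishes off $C$ by Step 3. This contradiction proves the theorem. ∎

### A.6 Auxiliary Lemmas

**Lemma A.6.** *If $S>t_1$ is close enough to $t_1$, then all the functions $\kappa_\theta$ extend holomorphically to one disc $B$ centered at $t_1$. They are uniformly bounded on $B$ for bounded $\theta$. Uniformly on $B$,*
$$\kappa_\theta(t)=\frac{1+o(1)}{4\theta^2}\,e^{\theta b(t)-\theta^2t/2}\qquad\text{as }\theta\to\infty. \tag{16}$$

*Proof.* Choose $\delta$ so that, on the closed disc $|t-t_1|\le2\delta$, the function $b$ is holomorphic and nonzero with $|\arg b|\le\pi/16$. Let $S=t_1+\delta$, and let $B$ have radius $\delta/10$. Then $D=S-t$ satisfies $|\arg D|\le\pi/16$ for $t\in B$.

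Use the symmetry in $y$, and substitute $s=t+rD$ and $y=(1-v)b(s)$. This gives
$$\kappa_\theta(t)=\frac D2\int_0^1\!\!\int_0^2b(s)\,e^{\theta y-\theta^2s/2}\big[\phi_{rD}(y-b(t))+\phi_{rD}(y+b(t))\big]\,dv\,dr .$$
The integrand is holomorphic in $t\in B$. We have
$$y-b(t)=-v\,b(s)+O(r),\qquad y+b(t)=(2-v)\,b(s)+O(r),\qquad \operatorname{Re}\frac{b(s)^2}{D}\ge c .$$
So both Gaussian factors are $O(r^{-1/2})$. This proves holomorphy and boundedness.

Next,
$$e^{\theta y-\theta^2s/2}=e^{\theta b(t)-\theta^2t/2}\exp\big(-\theta v\,b(s)-\theta^2rD/2+O(\theta r)\big).$$
Replace $v$ by $v/\theta$ and $r$ by $r/\theta^2$, and remove the factor $\theta^{-2}e^{\theta b(t)-\theta^2t/2}$. For large $\theta$ the remaining integrand is bounded by $Kr^{-1/2}e^{-c(v+r)}$. For each fixed $(r,v)$ it converges uniformly in $t$, and the second Gaussian term tends to zero. The limit of the integral is
$$\frac{D\,b(t)}2\int_0^\infty\!\!\int_0^\infty e^{-vb(t)-rD/2}\,\phi_{rD}(v\,b(t))\,dv\,dr .$$
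For real $t$, the identity $\int_0^\infty e^{-r/2}\phi_r(z)\,dr=e^{-|z|}$ shows that this equals $1/4$. By analyticity it equals $1/4$ on all of $B$. ∎

The last lemma extends Landau's theorem that the Laplace transform of a positive measure is singular at its abscissa of convergence [30, Ch. II].

**Lemma A.7.** *Let $\kappa_\theta$ be as in Lemma A.6, and let $\nu$ be a locally finite positive measure on $[0,\infty)$. Suppose that, for real $t>t_1$ close to $t_1$, the integral $\int\kappa_\theta(t)\,\nu(d\theta)$ equals a function $A$ that is holomorphic near $t_1$. Then the integral converges and equals $A$ on a real neighborhood of $t_1$.*

*Proof.* Any bounded range of $\theta$ contributes a holomorphic function, so we may discard it. By (16), for the remaining $\theta$,
$$\kappa_\theta(t)=\exp\big(-\theta^2t/2+\psi_\theta(t)\big),\qquad|\psi_\theta|\le K\theta ,$$
where $\psi_\theta$ is holomorphic and real on the real axis. Choose $R>0$ so that this holds, and $A$ is holomorphic, on $|t-t_1|<3R$. Put $t_2=t_1+R/8$.

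We change variables so that all Taylor coefficients become nonnegative. Let
$$\omega(z)=\frac{1-\sqrt{1-4z}}2,\qquad|z|<\tfrac14 .$$
This series has nonnegative coefficients and satisfies $|\omega|<1/2$ and $\omega^2=\omega-z$. By induction, the coefficients of $\omega^k$ are at most those of $\omega$ for every $k\ge1$.

By Cauchy's estimate,
$$\psi_\theta(t_2-R\omega)=\psi_\theta(t_2)+\sum_{k\ge1}a_k\omega^k,\qquad|a_k|\le K\theta\,2^{-k}.$$
So the coefficients of the sum, as a series in $z$, are bounded in absolute value by those of $K\theta\,\omega(z)$. The other nonconstant term in the exponent is $\theta^2R\,\omega(z)/2$. After discarding $\theta<2K/R$, we obtain
$$\kappa_\theta\big(t_2-R\omega(z)\big)=\sum_{j\ge0}d_j(\theta)z^j\qquad\text{with all }d_j(\theta)\ge0 .$$

By Tonelli's theorem, for $0\le z<1/4$,
$$\int\kappa_\theta\big(t_2-R\omega(z)\big)\,\nu(d\theta)=\sum_{j\ge0}z^j\int d_j\,d\nu .$$
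For small $z>0$ this equals $A(t_2-R\omega(z))$, which is holomorphic on $|z|<1/4$. The right side is therefore the Taylor series of that function, and it converges to it on all of $[0,1/4)$. As $z$ ranges over this interval, $t_2-R\omega(z)$ covers $(t_1-3R/8,\ t_1+R/8]$. ∎
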